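# On the Approximability of the Best Latent Space in Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model confined to a linear latent space incurs a score error that no network can remove. Existing rules choose the subspace by minimizing an upper bound on this error. We ask how far such a choice can be from the best one. We show that one matrix, formed from the second moment and the Fisher information at the stopping time, determines the error of every subspace up to a dimension-free factor. The factor is $5$ for log-concave data and $O(\log(e/\omega))$ for Gaussian mixtures with weights at least $\omega$. It is at most $L+2$ for any subspace that stays within squared distance $L$ of the signal, in units of the noise. In this last setting, the worst-case ratio of the top eigenspace is exactly the best achievable in polynomial time, assuming the Small-Set Expansion Hypothesis. In contrast, PCA and the mixed projector of Yu and Yu can have diverging error on two-domain problems whose optimal error tends to zero.

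## 1 Introduction

Many diffusion models learn their score in a low-dimensional latent space [RBL+22]. In the linear version of this design, the trainable part of the score reads $V^\top x$ and writes into $\operatorname{col}(V)$ [CHZW23]. Yu and Yu [YY26] study the least error $\mathcal B_{\rm str}(V)$ that such a model can reach when $V$ is frozen. They bound it through principal angles. For training on two domains, they propose the subspace that minimizes the leading term of an upper bound.

A small upper bound does not show that a subspace is competitive. This leads to our question: *how close to the minimum of $\mathcal B_{\rm str}$ can an eigendecomposition, or any efficient algorithm, get?* The error is not a quadratic function of the projector. Dropping a direction removes its own score, and it also removes information about the directions that are kept.

Within diffusion modeling, [JCBJ22] restricts the process to subspaces as the noise grows, and [KML26] counts the directions that a truncated sampler needs under power-law spectra. The closest results come from Bayesian dimension reduction. Zahm et al. [ZCL+22] bound the Kullback–Leibler (KL) error of a subspace by a trace of the relative Fisher information matrix. Li et al. [LCL+24] sharpen this bound and show that their version is exact for Gaussian targets. Their lower bounds use only two moments, and they note that the minimizer of an upper bound need not minimize the error. Chen and van Leeuwen [CvL26] observe overestimates by factors between $1.64$ and $1.98$ in three examples. We know of no dimension-free approximation ratio for non-Gaussian targets, and of no matching hardness result.

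A second line of work reverses the logarithmic Sobolev inequality. Eldan and Ledoux [EL19] do so with an additive Gaussian-width term, whereas an approximation ratio needs a multiplicative bound. Comparisons between divergences of two Gaussian location mixtures appear in [CW26, LM26]. In our problem one measure is the standard Gaussian, and the growth of the constant is what matters. Our contributions are as follows.

- **A near-optimal spectral latent space.** Theorem 2 bounds the error of every subspace above and below by one trace. Proposition 3 supplies a dimension-free reverse logarithmic Sobolev inequality whose constant is sharp up to an additive $2$.
- **The exact limit of efficient selection.** Theorem 4 identifies the best constant in that inequality with the threshold of polynomial-time approximability.
- **Mixed training.** Theorem 5 gives a logarithmic ratio for arbitrary Gaussian mixtures. Proposition 6 shows that the logarithm is needed for this projector, and that PCA and the projector of [YY26] have no bounded ratio.

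**Notation.** For $V\in\mathbb R^{D\times k}$ with orthonormal columns, $V_\perp$ is an orthonormal completion, $P_V=VV^\top$ and $P_V^\perp=I-P_V$. Eigenvalues are in decreasing order. The symbol $\xi$ denotes a standard Gaussian vector independent of the data, and $c,C,C_1,\dots$ are positive absolute constants. We write $I(\cdot\,;\cdot)$ for mutual information, $H(\cdot)$ for Shannon entropy, and $\phi(x)=x-\log(1+x)$.

## 2 Preliminaries

### 2.1 Diffusion Models

Let $p_t$ be the density of $X_t=\alpha(t)X_0+\sqrt{h(t)}\,\xi$, where $\alpha(t)=e^{-t/2}$ and $h(t)=1-e^{-t}$. The signal-to-noise ratio is $\gamma(t)=\alpha^2(t)/h(t)=1/(e^t-1)$. For $0<t_0<T$, the structural risk of [YY26] is

$$
\mathcal B_{\rm str}(V)=\inf_{f\ \text{measurable}}\frac1{T-t_0}\int_{t_0}^T\mathbb E\Big\|\frac{Vf(V^\top X_t,t)-X_t}{h(t)}-\nabla\log p_t(X_t)\Big\|^2dt .
$$

### 2.2 The Latent Selection Problem

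**Assumption 1.** The data are $X_0=S+\varepsilon$, where $\mathbb E\|S\|^2<\infty$, the noise $\varepsilon\sim\mathcal N(0,\sigma^2I_D)$ is independent of $S$, and $\sigma\ge0$.

Each domain in [YY26] has this form with $S=A_iz_i$. So does their source–target mixture, with $\sigma=\min_i\sigma_i$ and the remaining noise absorbed into $S$. We normalize by the total noise at the stopping time:

$$
a=\sigma^2\gamma(t_0),\qquad Z=\sqrt{\gamma(t_0)/(1+a)}\;S,\qquad Y=Z+\xi .
$$

For a random vector $X$ with side information $W$, where $(X,W)$ is independent of $\xi$, set

$$
K(X\mid W)=2\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X+\xi\mid W)\,\|\,\mathcal N(0,I)\big),\qquad
J(X\mid W)=\mathbb E\big\|\mathbb E[X\mid W,X+\xi]\big\|^2 .
$$

By Tweedie's formula, $J$ is the corresponding relative Fisher information. We omit $W$ when it is constant. The following lemma is a routine consequence of the I-MMSE identity [GSV05].

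**Lemma 1.** *Under Assumption 1, $\mathcal R(V):=\lim_{T\to\infty}(T-t_0)\mathcal B_{\rm str}(V)$ equals $(D-k)\phi(a)+\mathcal E(V)$, where*

$$
\mathcal E(V)=a\,\mathbb E\|P_V^\perp Z\|^2+K(V_\perp^\top Z\mid V^\top Y).
$$

*For finite $T$ and $\theta=\gamma(T)/\gamma(t_0)$, we have $(1-\theta)\mathcal R(V)\le(T-t_0)\mathcal B_{\rm str}(V)\le\mathcal R(V)$.*

The term $(D-k)\phi(a)$ is the same for all $k$-dimensional subspaces and vanishes when $\sigma=0$. We therefore study the excess risk $\mathcal E$.

## 3 Main Results

Section 3.1 introduces the spectral latent space and bounds its ratio. Section 3.2 shows that the ratio cannot be improved efficiently. Section 3.3 treats mixtures of domains.

### 3.1 Near-optimality of a Spectral Latent Space

Let $\widehat V$ span a top-$k$ eigenspace of

$$
M=a\,\mathbb E[ZZ^\top]+\mathbb E\big[\mathbb E[Z\mid Y]\,\mathbb E[Z\mid Y]^\top\big]. \tag{1}
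$$

By Tweedie's formula, $M$ differs by a multiple of the identity from

$$
\frac{\mathbb E[X_{t_0}X_{t_0}^\top]}{h(t_0)}+(1+a)h(t_0)\,\mathbb E\big[\nabla\log p_{t_0}(X_{t_0})\nabla\log p_{t_0}(X_{t_0})^\top\big].
$$

Thus $\widehat V$ requires the score at only one noise level. When $a=0$, it is the subspace of [ZCL+22] for the law of $Y$. For $L\in(0,\infty]$, define

$$
\kappa(L,a)=\sup\Big\{\frac{a\,\mathbb E\|G\|^2+J(G)}{a\,\mathbb E\|G\|^2+K(G)}:\ \|G\|^2\le L\ \text{a.s.},\ \ 0<\mathbb E\|G\|^2<\infty\Big\},
$$

where $G$ ranges over random vectors of every dimension.

**Theorem 2.** *Under Assumption 1, every $V$ satisfies*

$$
\mathcal E(V)\le\operatorname{Tr}(P_V^\perp M)\le\kappa\,\mathcal E(V), \tag{2}
$$

*where the first inequality always holds and the second holds with*

1. *$\kappa=5$, if $S$ is log-concave;*
2. *$\kappa=\kappa(L,a)$, if $\|P_V^\perp Z\|^2\le L$ almost surely.*

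*Whenever (2) holds for a $k$-dimensional $V$,*

$$
\mathcal E(\widehat V)\le\sum_{j>k}\lambda_j(M)\le\kappa\,\mathcal E(V),\qquad
\mathcal B_{\rm str}(\widehat V)\le\frac{\kappa}{1-\theta}\,\mathcal B_{\rm str}(V).
$$

The first inequality in (2) is the logarithmic Sobolev bound used in [ZCL+22]. The new content is the reverse inequality. Case 1 follows quickly from a third-moment estimate of Klartag and Lehec [KL22]. Case 2 restricts only the residual of the competing subspace. The retained signal may be arbitrarily large, and $\widehat V$ does not depend on $L$. The next result evaluates the constant.

**Proposition 3.** *If $\|G\|^2\le L<\infty$ almost surely, then $J(G)\le(L+2)K(G)$ in every dimension. Moreover,*

$$
L<\kappa(L,0)\le L+2,\qquad \kappa(L,a)\le\min\{L+2,\,1+1/a\},
$$

*and $\lim_{L\to\infty}\kappa(L,a)=\kappa(\infty,a)=1+1/a$, with $1/0=\infty$.*

For the target $S=A_2z_2$ of [YY26], the range of $M$ lies in $\operatorname{col}(A_2)$. Hence (2) gives $\mathcal E(V)\le\lambda_1(M)(d_2-\sum_j\cos^2\theta_j)$ in terms of their principal angles. Their $\tan^2\theta_j$ terms and their rank and Lipschitz conditions are therefore unnecessary for the structural risk.

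### 3.2 The Limit of Efficient Selection

We now give the algorithm full knowledge of the distribution. An instance of $\mathrm{Gap}(L,\kappa)$ consists of a list of $N$ rational points of norm at most $N^2$, an integer $k$, and a rational $r\ge1/N$. The vector $Z$ is uniform on the list. The task is to distinguish two cases.

- **Yes:** some $k$-dimensional $V$ has $\|P_V^\perp Z\|^2\le L$ almost surely and $\mathcal E(V)\le r$.
- **No:** every $k$-dimensional $V$ has $\mathcal E(V)>\kappa r$.

We use the Small-Set Expansion Hypothesis for weighted regular graphs [RS10, RST12].

**Hypothesis (SSEH).** For every $\eta>0$ there is $\delta\in(0,1/2]$ for which the following is NP-hard. Given a symmetric stochastic matrix $\Pi\in\mathbb Q^{n\times n}$, distinguish whether some set $\mathcal A$ of size $\delta n$ has $\mathbf 1_{\mathcal A}^\top\Pi\mathbf 1_{\mathcal A}\ge(1-\eta)\delta n$, or every such set has $\mathbf 1_{\mathcal A}^\top\Pi\mathbf 1_{\mathcal A}\le\eta\delta n$.

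**Theorem 4.** *Fix $a\ge0$ and $L\in(0,\infty]$.*

1. *If $\kappa>\kappa(L,a)$, then $\mathrm{Gap}(L,\kappa)$ is solvable in randomized polynomial time from the eigenvalues of $M$.*
2. *If $1\le\kappa<\kappa(L,a)$, then $\mathrm{Gap}(L,\kappa)$ is NP-hard under SSEH.*

So the best constant of a functional inequality is also a computational threshold. For noiseless data, the threshold lies in $(L,L+2]$, and without a bound on the residual no constant ratio is possible. For noisy data and $L=\infty$, the threshold is exactly

$$
1+\frac{e^{t_0}-1}{\sigma^2}.
$$

Uncentered PCA also attains this last value, because $\mathcal E(V)$ lies between $a$ and $1+a$ times $\mathbb E\|P_V^\perp Z\|^2$. PCA is thus nearly optimal when $t_0\ll\sigma^2$. The score becomes useful when the ambient noise is small relative to the stopping time.

Hardt and Moitra [HM13] earlier reduced small-set expansion to robust subspace recovery. The principle of turning any bad example for a relaxation into a hardness result is familiar from [Rag08]. Our reduction applies it to the relaxation $\operatorname{Tr}(P_V^\perp M)$.

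### 3.3 Mixed Source-target Training

A mixture of domains is typically neither log-concave nor bounded. For Gaussian components, the ratio depends only on the smallest weight.

**Theorem 5.** *Suppose $S$ is a mixture of Gaussians with weights at least $\omega$ and arbitrary means and covariances, possibly singular. Then (2) holds for every $V$ with $\kappa=C\log(e/\omega)$.*

No separation or conditioning assumption is needed. For two balanced domains with Gaussian latents, the ratio is an absolute constant. For an empirical distribution on $N$ points, it is $O(\log N)$.

We compare $\widehat V$ with the principal subspace $V_{\rm pca}$ and with the mixed projector $V_{\rm mix}$ of [YY26], denoted there by $W_k$. The latter spans a top-$k$ eigenspace of $\sum_i\omega_ic_iA_iA_i^\top$, with $c_i>0$.

**Proposition 6.**

1. *For each $n\ge8$ there is a balanced two-domain model of [YY26], with Gaussian latents, $D=3n$ and $k=d_1=d_2=2n$, such that for all $c_1,c_2>0$,*
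$$
\min\{\mathcal R(V_{\rm pca}),\mathcal R(V_{\rm mix})\}\ge c\,n^{1/3},\qquad \mathcal R(\widehat V)\le C\,n^{-1/3}.
$$
2. *For each $\omega\le1/2$ there is a mixture of two Gaussians in $\mathbb R^2$ with smallest weight $\omega$, such that for $\sigma=0$ and $k=1$,*
$$
\mathcal E(\widehat V)\ge\tfrac1{32}\log(1/\omega)\,\min_V\mathcal E(V)>0 .
$$

The first example has weak directions that are uncorrelated with the strong ones but nonlinearly predictable from them. Discarding these costs much more than discarding independent directions of similar variance. The matrix $M$ detects the difference, while second moments and subspace geometry do not.

## 4 Discussion

Our results concern the structural risk of linear latent spaces. They do not include the cost of fitting a network or of learning the ambient score at time $t_0$. The second cost enters stably, as in [BBM24]. An $L^2$ error $\epsilon$ in $\mathbb E[Z\mid Y]$ changes each $\operatorname{Tr}(P_V^\perp M)^{1/2}$ by at most $\epsilon$, so the resulting subspace has excess risk at most $(\sqrt{\kappa\mathcal E(V)}+2\epsilon)^2$.

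Theorem 4 is conditional on SSEH. It concerns $\mathcal E$, which is the whole risk only when $\sigma=0$. It also does not show that the logarithm in Theorem 5 is optimal among all algorithms. We leave open that question, the exact value of $\kappa(L,0)$, and the extension of Theorem 5 to log-concave components.

## A Additional Definitions and Standard Facts

Fix $(X,W)$ and an independent Brownian motion $(\mathsf B_s)$. Let $\mathbb E_s$ denote conditional expectation given $W$ and $(rX+\mathsf B_r)_{r\le s}$. Write $m_s$, $A_s$ and $\mathcal T_s$ for the conditional mean, covariance and third central moment tensor of $X$. For a conditionally independent copy $X'$, define

$$
R_s=\langle X,X'\rangle,\qquad \bar R_s=\langle X-m_s,X'-m_s\rangle,\qquad u(s)=\mathbb E\|m_s\|^2 .
$$

The function $u$ is nondecreasing and $u(1)=J(X\mid W)$. The I-MMSE identity [GSV05] gives

$$
K(X\mid W)=\mathbb E\|X\|^2-2I(X;X+\xi\mid W)=\int_0^1u(s)\,ds. \tag{3}
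$$

In particular, $K(X\mid W)\le J(X\mid W)\le\mathbb E\|X\|^2$. For further side information $W'$,

$$
K(X\mid W,W')-K(X\mid W)=2I(W';X+\xi\mid W). \tag{4}
$$

The right side is nonnegative, and it is at most $2H(W'\mid W)$ when $W'$ is discrete. For integers $p\ge1$, we have $\mathbb ER_s^p=\mathbb E\|\mathbb E_sX^{\otimes p}\|_F^2$. By Jensen's inequality, this quantity increases with $s$ and with the side information. The case $p=1$ covers $J$.

When $X$ has all moments, the equations of stochastic localization [Eld13, KL22] hold with an innovation Brownian motion $\beta$:

$$
dm_s=A_s\,d\beta_s,\qquad dA_s=\mathcal T_s\,d\beta_s-A_s^2\,ds. \tag{5}
$$

All stochastic integrals below are then martingales. Consequently,

$$
u'=\mathbb E\|A_s\|_F^2=\mathbb E\bar R_s^2,\qquad u''=\mathbb E\bar R_s^3-2\,\mathbb E\operatorname{Tr}A_s^3. \tag{6}
$$

## B Proof of Auxiliary Lemmas

**Proof of Lemma 1.** Tweedie's formula reads $\nabla\log p_t(X_t)=(\alpha\,\mathbb E[X_0\mid X_t]-X_t)/h$. The optimal core map is therefore $\alpha\,\mathbb E[V^\top X_0\mid V^\top X_t]$, and its error at time $t$ is

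$$
\frac{\alpha^2}{h^2}\Big(\mathbb E\|\mathbb E[X_0\mid X_t]\|^2-\mathbb E\|\mathbb E[V^\top X_0\mid V^\top X_t]\|^2\Big).
$$

Since $\alpha^2/h^2=-\gamma'$, identity (3) gives $(T-t_0)\mathcal B_{\rm str}(V)=F(\gamma(t_0))-F(\gamma(T))$, where

$$
F(g)=K(\sqrt gX_0)-K(\sqrt g\,V^\top X_0)=K\big(\sqrt g\,V_\perp^\top X_0\,\big|\,V^\top(\sqrt gX_0+\xi)\big).
$$

The second equality is the chain rule for KL.

Let $X$ and $W$ be the two arguments on the right at $g=\gamma(t_0)$. The side information at $g=\gamma(T)$ is a degraded version of $W$. By (3), (4) and the monotonicity of $u$,

$$
0\le F(\gamma(T))\le K(\sqrt\theta X\mid W)=\int_0^\theta u\le\theta F(\gamma(t_0)).
$$

This proves the finite-$T$ bounds and shows that $\mathcal R(V)=F(\gamma(t_0))$.

Finally, $\sqrt{\gamma(t_0)}X_0+\xi$ has the law of $\sqrt{1+a}\,Y$. Scaling of differential entropy gives

$$
K\big(\sqrt{\gamma(t_0)}X_0\big)=K(Z)+a\,\mathbb E\|Z\|^2+D\phi(a).
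$$

Subtracting the same identity for $V^\top X_0$ completes the proof. ∎

The next lemma underlies both Proposition 3 and Theorem 5.

**Lemma 7.** *If $X$ has all moments, then for every $L>0$ and every even $p\ge4$,*

$$
J(X\mid W)\le(L+2)\,K(X\mid W)+(16L+1)L^2\,\mathbb E(R_1/L)^p .
$$

**Proof.** Let $\epsilon=\mathbb E(R_1/L)^p$, and define

$$
Q_s=A_s+\tfrac12m_sm_s^\top,\qquad q(s)=\mathbb E\|Q_s\|_F^2 .
$$

By (5), $dQ_s=\Theta_s\,d\beta_s-\frac12A_s^2\,ds$, where $\Theta_{ijl}=\mathcal T_{ijl}+\frac12(m_iA_{jl}+m_jA_{il})$. The coefficient $\frac12$ in $Q_s$ makes $\Theta_s$ the symmetrization, in its first two indices, of

$$
\mathbb E_s[X\otimes(X-m_s)\otimes(X-m_s)].
$$

This tensor has squared norm $\mathbb E_s[R_s\bar R_s^2]$, and symmetrization does not increase the norm. Since $\operatorname{Tr}(Q_sA_s^2)\ge0$, Itô's formula yields

$$
q'(s)\le\mathbb E[R_s\bar R_s^2]\le Lu'(s)+L\,\mathbb E\big[|R_s/L|^{p-2}\bar R_s^2\big].
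$$

Each of the four terms in the expansion of $\bar R_s$ is, up to sign, a conditional expectation of $R_s$. Hence $\|\bar R_s\|_{L^p}\le4\|R_s\|_{L^p}$. Hölder's inequality and the monotonicity of $\mathbb ER_s^p$ give, for $s\le1$,

$$
q'(s)\le Lu'(s)+16L^3\epsilon. \tag{7}
$$

Next let $\rho=\|A_s+m_sm_s^\top\|_F=(\mathbb E_sR_s^2)^{1/2}$, so that $\|m_s\|^2\le\rho$. Then

$$
0\le\|Q_s\|_F^2-\|A_s\|_F^2=m_s^\top A_sm_s+\tfrac14\|m_s\|^4\le\rho\|m_s\|^2\le L\|m_s\|^2+L^2(\rho/L)^p .
$$

Taking expectations gives

$$
u'(s)\le q(s)\le u'(s)+Lu(s)+L^2\epsilon. \tag{8}
$$

Put $e=(16L+1)L^2\epsilon$. For $r\le s\le1$, inequalities (7) and (8) imply

$$
u'(s)\le q(r)+L(u(s)-u(r))+16L^3\epsilon\le u'(r)+Lu(s)+e .
$$

Integrating over $r\in[0,s]$ gives $su'(s)\le(1+L)u(s)+e$. Therefore

$$
u(1)=\int_0^1(u+su')\,ds\le(L+2)\int_0^1u\,ds+e. \qquad ∎
$$

## C Proof of Main Results

### C.1 Proof of Section 3.1

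**Proof of Theorem 2.** Put $X=V_\perp^\top Z$ and $W=V^\top Y$. Observing $W$ and $X+V_\perp^\top\xi$ is equivalent to observing $Y$, so

$$
\mathcal E(V)=a\,\mathbb E\|X\|^2+K(X\mid W),\qquad \operatorname{Tr}(P_V^\perp M)=a\,\mathbb E\|X\|^2+J(X\mid W). \tag{9}
$$

The first inequality in (2) follows from (3). For case 2, apply the definition of $\kappa(L,a)$ to the conditional law of $X$ given $W$, and average.

In case 1, the pair $(X,W)$ is a linear image of the log-concave vector $(Z,\xi)$. Thus $X$ is log-concave given $W$, and its posterior at time $s$ is $s$-uniformly log-concave on its affine hull. Lemma 4.2 of [KL22] states that independent copies $G,G'$ of a centered $s$-uniformly log-concave vector satisfy

$$
\mathbb E\langle G,G'\rangle^3\le\frac3s\,\mathbb E\langle G,G'\rangle^2 .
$$

By (6), $su''\le3u'$. Hence $(su')'\le4u'$, which gives $su'\le4u$ and then $(su)'\le5u$. Integration yields $J(X\mid W)\le5K(X\mid W)$.

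The final claims follow from Lemma 1, because $\widehat V$ minimizes $\operatorname{Tr}(P_V^\perp M)$. ∎

**Proof of Proposition 3.** If $\|G\|^2\le L$, then $|R_1|\le L$. Apply Lemma 7 with $L'>L$, let $p\to\infty$, and then let $L'\downarrow L$. This gives $J(G)\le(L+2)K(G)$. The bound $\kappa(L,a)\le1+1/a$ follows from $K\ge0$ and $J\le\mathbb E\|G\|^2$.

For the lower bounds, let $G=\sqrt L$ with probability $\omega$ and $G=0$ otherwise. The density of $G+\xi$ relative to the standard Gaussian is $f(y)=1-\omega+\omega e^{\sqrt Ly-L/2}$, and

$$
K(G)=2\,\mathbb E[(f\log f-f+1)(\xi)],\qquad J(G)=\mathbb E[(f'^2/f)(\xi)]. \tag{10}
$$

We have $f\log f-f+1\le(f-1)^2$, and $f\ge1/2$ when $\omega\le1/2$. As $\omega\to0$, dominated convergence gives $K/\omega^2\to e^L-1$ and $J/\omega^2\to Le^L$. Thus $\kappa(L,0)\ge L/(1-e^{-L})>L$.

Now fix $\epsilon\in(0,1)$, take $\omega=e^{-(1-\epsilon)L/2}$, and let $L\to\infty$. On the event $G=\sqrt L$, the posterior probability $\pi$ of that event satisfies $1/\pi\le1+e^{-\epsilon L/2-\sqrt L\xi}$. Hence $\mathbb E[\log\pi\mid G=\sqrt L]\to0$, and

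$$
J(G)=\omega L\,\mathbb E[\pi\mid G=\sqrt L]=\omega L(1-o(1)),
$$

$$
I(G;G+\xi)\ge\omega\,\mathbb E[\log(\pi/\omega)\mid G=\sqrt L]=\omega\big(\tfrac12(1-\epsilon)L-o(1)\big).
$$

By (3), $K(G)\le\omega(\epsilon L+o(1))$. Therefore $\liminf_L\kappa(L,a)\ge(a+1)/(a+\epsilon)$, and we let $\epsilon\to0$. ∎

### C.2 Proof of Section 3.2

**Proof of Theorem 4.** For part 1, $\mathbb E[Z\mid Y]$ is an explicit weighted average of the input points and has norm at most $N^2$. Monte Carlo sampling therefore estimates $\sum_{j>k}\lambda_j(M)$ to any inverse-polynomial accuracy. By Theorem 2, this sum is at most $\kappa(L,a)r$ on Yes instances and exceeds $\kappa r$ on No instances.

For part 2, Proposition 3 lets us assume $L<\infty$.

**Step 1: A fixed gadget.** Choose $G\in\mathbb R^m$ with $\|G\|^2\le L$ such that

$$
r_1:=a\,\mathbb E\|G\|^2+J(G)>\kappa r_0,\qquad r_0:=a\,\mathbb E\|G\|^2+K(G).
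$$

By dominated convergence, both quantities are weakly continuous on laws supported in the ball. We may thus take $G$ uniform on a finite list of rational points. Let $M_G$ be the matrix (1) for $G$, so that $\operatorname{Tr}M_G=r_1$. Fix $\eta>0$ with

$$
r_1-18L^2m^2\eta>\kappa(r_0+2\eta r_1). \tag{11}
$$

Let $\delta$ be given by SSEH. Fix a rational $r$ strictly between $\delta(r_0+\eta r_1)$ and $\delta(r_0+2\eta r_1)$. All these quantities are constants, and we may assume that $n$ is large.

**Step 2: The instance.** Let $j=1,\dots,n'$ enumerate the triples $(v,\varsigma,O)$ in which

- $v\in[n]$ is a vertex;
- $\varsigma$ belongs to a polynomial-size, four-wise independent family of uniform signs in $\{\pm1\}^n$;
- $O$ is an $m\times m$ signed permutation matrix.

Define the unit vector $x_j=(\varsigma_w\sqrt{\Pi_{vw}})_{w\in[n]}$ and the isometry $U_j=x_j\otimes O:\mathbb R^m\to\mathbb R^n\otimes\mathbb R^m$. The ambient space is $\mathbb Re_0\oplus(\mathbb R^n\otimes\mathbb R^m)$, and $k=D-\delta nm$. With $\mathsf j$ uniform on $\{\pm1,\dots,\pm n'\}$ and independent of $G$, set

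$$
Z=N\mathsf j\,e_0+U_{|\mathsf j|}G .
$$

Here $N$ is $2n'$ times the length of the list defining $G$. The first coordinate is a tag that identifies $\mathsf j$.

**Step 3: Decomposition of the risk.** Fix $V$ and write $Q=P_V^\perp$. Let $\mathcal E_j$ be the value of $\mathcal E(V)$ when $Z$ is replaced by $U_jG$. Mutual information is invariant under shifts, and the sign of $\mathsf j$ is symmetric. Hence (3) and (4) give

$$
\mathcal E(V)=\mathbb E\,\mathcal E_{|\mathsf j|}+(1+a)\,\mathbb E\|N\mathsf j\,Qe_0\|^2-2I(\mathsf j;V_\perp^\top Y\mid V^\top Y). \tag{12}
$$

Put $\tau_j=\operatorname{Tr}(QU_jM_GU_j^\top)$ and $t_j=\operatorname{Tr}(U_j^\top QU_j)$. Then

$$
\mathcal E_j\le r_0,\qquad \tau_j-L^2t_j^2\le\mathcal E_j\le\tau_j. \tag{13}
$$

The first bound follows from the chain rule, and the last from (2). For the middle bound, note that $\|QU_jG\|^2\le Lt_j$. Thus $u'\le L^2t_j^2$ by (6), and (3) and (9) apply.

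Let $\bar Q\in\mathbb R^{n\times n}$ be the partial trace over $\mathbb R^m$ of the compression of $Q$ to $\mathbb R^n\otimes\mathbb R^m$. It is positive semidefinite, and $t_j=x_j^\top\bar Qx_j$. The vector $q=(\bar Q_{ww}/m)_w$ lies in $[0,1]^n$ and satisfies $\delta n-1\le\sum_wq_w\le\delta n$.

The average of $OM_GO^\top$ is $(r_1/m)I$. For $B\succeq0$, four-wise independence gives $\mathbb E(\varsigma^\top B\varsigma)^2\le3(\operatorname{Tr}B)^2$. Averaging over $O$ and $\varsigma$, we obtain

$$
\mathbb E[\tau_j\mid v]=r_1(\Pi q)_v,\qquad \mathbb E[t_j^2\mid v]\le3m^2(\Pi q)_v^2. \tag{14}
$$

**Step 4: Completeness.** Given a non-expanding set $\mathcal A$, let $\operatorname{col}(V)^\perp=\mathbb R^{\mathcal A}\otimes\mathbb R^m$. Then $Qe_0=0$, $\|QZ\|^2\le L$ and $q=\mathbf 1_{\mathcal A}$. In (12), use $\mathcal E_j\le r_0$ for $v\in\mathcal A$ and $\mathcal E_j\le\tau_j$ otherwise. This gives

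$$
\mathcal E(V)\le\delta r_0+\frac{r_1}n\sum_{v\notin\mathcal A}(\Pi\mathbf 1_{\mathcal A})_v\le\delta(r_0+\eta r_1)<r .
$$

**Step 5: Soundness.** Suppose that every set of size $\delta n$ has internal weight at most $\eta\delta n$. A random half of a set of size $2\delta n$ contains any given pair of its elements with probability at least $1/6$. Thus every set of size $2\delta n$ has internal weight at most $6\eta\delta n$. It follows that $\mathbf 1_{\mathcal A'}^\top\Pi\mathbf 1_{\mathcal A}\le6\eta\delta n$ whenever $|\mathcal A|,|\mathcal A'|\le\delta n$.

Both $q$ and $\Pi q$ are convex combinations of such indicator vectors. Therefore $\|\Pi q\|^2=(\Pi q)^\top\Pi q\le6\eta\delta n$. By (13) and (14),

$$
\mathbb E\,\mathcal E_{|\mathsf j|}\ge\delta(r_1-18L^2m^2\eta)-r_1/n. \tag{15}
$$

It remains to control the last term of (12). We may assume $\mathcal E(V)\le r_1$, since $\kappa r<r_1/2$. As $Z$ takes at most $N$ values, (3) gives

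$$
r_1\ge\mathbb E\|QZ\|^2-2\log N\ge N^2\|Qe_0\|^2-2\log N .
$$

Hence $\|P_Ve_0\|^2\ge1/2$ for large $n$. The statistic $\langle P_Ve_0,Y\rangle$ is a function of $V^\top Y$. It equals $N\mathsf j\|P_Ve_0\|^2$, plus a term bounded by $\sqrt L$, plus a centered Gaussian of variance at most $1$. It therefore determines $\mathsf j$ with error probability at most $e^{-cN^2}$.

Fano's inequality gives $H(\mathsf j\mid V^\top Y)=o(1)$, uniformly in $V$. By (11), (12) and (15), $\mathcal E(V)$ exceeds $\kappa r$ by a positive constant.

**Step 6: Rounding.** Round each coordinate toward zero to a multiple of $N^{-4}$. This preserves the residual bound in Step 4. For a bounded perturbation $\Delta$, Tweedie's formula gives

$$
\frac d{ds}K(Z+s\Delta)=2\,\mathbb E\big\langle\mathbb E[Z+s\Delta\mid Z+s\Delta+\xi],\Delta\big\rangle .
$$

Apply this to $Z$ and to $V^\top Z$, using $\|Z\|\le N^2$ and $D\le N$. Rounding changes $\mathcal E(V)=a\,\mathbb E\|QZ\|^2+K(Z)-K(V^\top Z)$ by $O(N^{-3/2})$, uniformly in $V$. Both constant margins survive. ∎

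### C.3 Proof of Section 3.3

**Proof of Theorem 5.** Use $X$ and $W$ from (9), and abbreviate $K=K(X\mid W)$ and $J=J(X\mid W)$. It suffices to show $J\le C\ell K$, where $\ell=\log(e/\omega)$.

Let $\mathsf i$ be the component label. Given $W$ and $\mathsf i=i$, the vector $X$ has law $\mathcal N(b_i(W),\Sigma_i)$, where $b_i$ is affine and $\Sigma_i$ is deterministic. Given $\mathsf i=i$ alone, $b_i(W)$ is Gaussian. Set

$$
\tau=\max_i\Big(\mathbb E\big[\|b_i(W)\|^2\mid\mathsf i=i\big]+\|\Sigma_i\|_F\Big),\qquad p=2\lceil2\ell\rceil .
$$

Note that $e^{-p}\le e^{-4\ell}\le\omega^4$ and $\ell^3\omega\le C$.

**Step 1: A lower bound on $K$.** Let $M_W=\mathbb E[XX^\top\mid W]$. Gaussians maximize entropy, and $\phi(x)\ge\frac14\min\{1,x^2\}$ for $x\ge0$. Hence

$$
K\ge\mathbb E\operatorname{Tr}\phi(M_W)\ge\tfrac14\,\mathbb E\min\{1,\|M_W\|_F^2\}.
$$

Let $i$ attain $\tau$, and put $\pi_i=\mathbb P(\mathsf i=i\mid W)$. Then $M_W\succeq\pi_i(b_ib_i^\top+\Sigma_i)$, so $\|M_W\|_F\ge\frac12\pi_i(\|b_i\|^2+\|\Sigma_i\|_F)$.

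Condition on $\mathsf i=i$. By the Paley–Zygmund inequality, $\|b_i\|^2$ is at least half its mean with probability at least $1/12$. The event $\pi_i<\omega/24$ has conditional probability at most $1/24$. Thus $\|M_W\|_F\ge\omega\tau/96$ with unconditional probability at least $\omega/24$, and

$$
K\ge c\,\omega^3\min\{1,\tau^2\}. \tag{16}
$$

**Step 2: The overlap within a component.** Obtain $\Sigma_i'$ from $\Sigma_i$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$. Write $b=b_{\mathsf i}(W)$, $\Sigma'=\Sigma'_{\mathsf i}$ and

$$
X=b+\zeta+G,
$$

where, given $(W,\mathsf i)$, the vectors $\zeta\sim\mathcal N(0,\Sigma_{\mathsf i}-\Sigma')$ and $G\sim\mathcal N(0,\Sigma')$ are independent. Define

$$
\Omega=(W,\mathsf i,\zeta),\qquad B=\|b\|^2+\|\zeta\|^2+\|\Sigma'\|_F^2 .
$$

With side information $\Omega$, the overlap $R_1$ becomes $\widetilde R=\langle b+\zeta+G,\ b+\zeta+G'\rangle$. Given $\Omega$, the pair $(G,G')$ is Gaussian, with marginal covariances $\Sigma'$ and cross-covariance $\Sigma'^2(I+\Sigma')^{-1}$.

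In an eigenbasis of $\Sigma'$, the product $\langle G,G'\rangle$ is a sum of independent terms. The term for eigenvalue $\lambda$ has mean at most $\lambda^2$ and sub-exponential norm $O(\lambda)$. Bernstein's inequality, together with Gaussian moment bounds for the linear terms, gives

$$
\mathbb E[\widetilde R\mid\Omega]\le2B,\qquad
\mathbb E[\widetilde R^p\mid\Omega]^{1/p}\le C\big(B+\sqrt p\,\|\Sigma'\|_F+p\|\Sigma'\|_{\rm op}\big). \tag{17}
$$

**Step 3: The case $\tau\le1$.** Here $\zeta=0$, and Gaussian moment bounds give $\|B\|_{L^p}\le Cp\tau$. By (17) and monotonicity in the side information,

$$
\|R_1\|_{L^p}\le\|\widetilde R\|_{L^p}\le C_1p\tau,
$$

where we may take $C_1\ge1$. Apply Lemma 7 with $L=eC_1p$. Its error term is at most $17L^3e^{-p}\tau^p\le C\ell^3\omega^4\tau^2$, which is at most $CK$ by (16). Thus $J\le C\ell K$.

**Step 4: The tail when $\tau>1$.** Now $\omega^3\le CK$. Let $E=\{B\le64\ell\}$. We claim that

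$$
\mathbb E[B\mathbf 1_{E^c}]\le CK. \tag{18}
$$

Let $g_i(W,y)$ be the log-density of $\mathcal N(b_i(W),I+\Sigma_i')$ relative to $\mathcal N(0,I)$. Put $g=\log(1+e^{-4\ell}\sum_ie^{g_i})$. There are at most $1/\omega$ components, so $\int e^g\,d\mathcal N(0,I)\le1+\omega^3$. The Donsker–Varadhan inequality, applied conditionally on $W$, gives

$$
K/2+\omega^3\ge\mathbb E\,g(W,X+\xi)\ge\mathbb E\big(g_{\mathsf i}(W,X+\xi)-4\ell\big)_+ .
$$

Condition on $W$, $\mathsf i$ and the unordered pair $\{\zeta,-\zeta\}$, which together determine $B$. The sign of $\zeta$ remains symmetric, and $\zeta$ lies in the eigenspace where $\Sigma'$ equals $1$. The conditional mean of $g_{\mathsf i}(W,X+\xi)$ is therefore

$$
\tfrac12\|b\|^2+\tfrac14\|\zeta\|^2+\tfrac12\operatorname{Tr}\phi(\Sigma')\ge B/8 .
$$

Jensen's inequality now gives $K/2+\omega^3\ge\mathbb E(B/8-4\ell)_+\ge\frac1{16}\mathbb E[B\mathbf 1_{E^c}]$. This proves (18).

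**Step 5: Conclusion when $\tau>1$.** Let $\nu=\mathbb P(E^c)$. By (18), $\ell\nu\le CK$, so

$$
H(\mathbf 1_E)\le\nu\log(e/\nu)\le4\ell\nu+e^{-4\ell}\le CK .
$$

Set $W'=(W,\mathbf 1_E)$. By (4), $K(X\mathbf 1_E\mid W')\le K(X\mid W')\le CK$. Also,

$$
J\le J(X\mid W')=J(X\mathbf 1_E\mid W')+J(X\mathbf 1_{E^c}\mid W').
$$

Since $\Omega$ determines $W'$, the last term is at most $\mathbb E[\widetilde R\mathbf 1_{E^c}]\le CK$, by (17) and (18).

For the same reason, the overlap of $X\mathbf 1_E$ given $W'$ has $L^p$ norm at most $\|\widetilde R\mathbf 1_E\|_{L^p}\le C_2\ell$, with $C_2\ge1$. Lemma 7 with $L=eC_2\ell$ gives

$$
J(X\mathbf 1_E\mid W')\le C\ell K+C\ell^3\omega^4\le C\ell K. \qquad ∎
$$

**Proof of Proposition 6.** *Part 1.* Let $\epsilon=n^{-1/3}$, and choose $\sigma$ so that $a=\epsilon^2$. Split $Z$ into $n$ blocks in $\mathbb R^3$. Given the domain, the blocks are independent copies of

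$$
g(e_1+2\epsilon e_3)+2\epsilon g'e_2\quad\text{(domain 1)},\qquad
g(2e_1-\epsilon e_3)+2\epsilon g'e_2\quad\text{(domain 2)},
$$

where $g,g'$ are independent standard Gaussians.

The second moment of each block is $\operatorname{diag}(5/2,\,4\epsilon^2,\,5\epsilon^2/2)$, so $V_{\rm pca}$ contains all the $e_2$ directions. These directions span $\operatorname{col}(A_1)\cap\operatorname{col}(A_2)$, which is the top eigenspace of $\sum_i\omega_ic_iA_iA_i^\top$. Hence $V_{\rm mix}$ contains them too.

The law of $Z$ is invariant under changing the sign of one block, so $M$ is block diagonal. Within a block, let $y$ be the first coordinate of $Y$, and let $\pi(y)$ be the posterior probability of domain 1 given $y$ alone. The conditional means of $Z_1$ and $Z_3/\epsilon$ given $y$ are

$$
\varphi_1=y\big(\tfrac12\pi+\tfrac45(1-\pi)\big),\qquad \varphi_3=y\big(\pi-\tfrac25(1-\pi)\big).
$$

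These functions and the law of $y$ do not depend on $n$. The functions are linearly independent because $\pi$ is not constant. For $v=(v_1,0,v_3)$, Jensen's inequality therefore gives

$$
v^\top Mv\ge\mathbb E(v_1\varphi_1+\epsilon v_3\varphi_3)^2\ge c\,\epsilon^2\|v\|^2 .
$$

Thus $\operatorname{Tr}(P_V^\perp M)\ge cn\epsilon^2$ for every $2n$-dimensional $V$ containing all the $e_2$ directions. Theorem 5 with $\omega=1/2$ gives $\mathcal R(V)\ge cn^{1/3}$.

Discarding the $e_2$ directions instead costs $n(\phi(\epsilon^2)+4\epsilon^4+\phi(4\epsilon^2))\le13n^{-1/3}$. Theorem 5 transfers this bound to $\widehat V$, up to an absolute constant.

*Part 2.* Put $L=\frac12\log(1/\omega)$, and take the two-point variable $G$ from (10). Then $K(G)\le2\omega^2e^L$. Also,

$$
\mathbb Ef'^2=\omega^2Le^L,\qquad \mathbb E[f'^2f]\le\omega^2L(e^L+\omega e^{3L})=2\omega^2Le^L .
$$

By Cauchy–Schwarz, $J(G)\ge(\mathbb Ef'^2)^2/\mathbb E[f'^2f]\ge\omega^2Le^L/2$.

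Let $Z=(G,\sqrt\lambda\,g)$, where $g$ is an independent standard Gaussian and $\lambda^2/(1+\lambda)=J(G)/2$. Then $M=\operatorname{diag}(J(G),J(G)/2)$, so $\widehat V=e_1$ and

$$
\mathcal E(\widehat V)=\phi(\lambda)\ge\frac{\lambda^2}{2(1+\lambda)}=\frac{J(G)}4\ge\frac L{16}K(G)=\frac{\log(1/\omega)}{32}\,\mathcal E(e_2).
$$

Finally, $\min_V\mathcal E(V)>0$ by Theorem 5, because $M$ is positive definite. ∎
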